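# Predicting Choice from Smaller Menus: A Dichotomy for Smooth Posterior-Separable Information Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst knows an agent's cost of information but not her utility, and sees her state-dependent choices from all menus up to some size. What size is needed to predict her choices, up to ties, from every menu of payoff-distinct actions? I consider smooth posterior-separable costs on $n\ge3$ states that have a positive definite Hessian and are infinitely steep at the boundary. The answer is always either $2$ or $n$, and an angle condition on the cost determines which. Pairs suffice for mutual information. For log-likelihood ratio costs with positive weights, Shannon costs on overlapping neighborhoods, and some costs arbitrarily close to mutual information, an action can be chosen from an $n$-action menu yet rejected from every proper submenu that offers an alternative.

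## 1. Introduction

Since Sims (2003), economists have proposed many specifications for the cost of flexible learning. Mutual information remains the standard one. Its leading alternatives, such as the costs of Hébert and Woodford (2021) and Pomatto, Strack, and Tamuz (2023), allow some states to be harder to tell apart than others. Lipnowski and Ravid (2023) ask what a given specification predicts when utility is unknown. They show that, under smoothness and regularity conditions, behavior in a menu often determines behavior in its submenus. This paper asks about the opposite direction: when does behavior in small menus determine behavior in larger ones? This is the direction that matters to an analyst who has tested products two at a time and plans to offer them together.

I study the question for smooth posterior-separable costs on $n\geq 3$ states, with a positive definite Hessian and infinite slope at the boundary. Actions have distinct payoffs. The analyst knows the prior and the cost, and observes the probability of each action in each state. When the agent uses two actions in the same menu, her choices reveal the difference between their payoffs. The difficulty is that inattentive agents often leave actions unused. An agent who always picks $a$ from $\{a,b\}$ reveals only an inequality, so small menus need not identify her utility.

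Theorem 1 shows that, for a class of costs I call *acute*, the missing information is never needed. Link two actions if the agent uses both when offered that pair. Every menu then has one connected component that contains all of its pairwise unbeaten actions. The analyst can recover payoff differences on this component, discard all other actions, and solve the remaining problem. The solution is optimal in the original menu for every utility consistent with the pairs.

Theorem 2 shows that every other cost in the class studied is at the opposite extreme. For each $m$ between $3$ and $n$, an open set of $m$-action problems has a *hidden action*: one that is used in the full menu, but in no proper submenu that contains an alternative. Since menus of size $n$ always suffice, the required size is either $2$ or $n$. In particular, if pairs predict all triples, they predict all menus.

The dichotomy separates familiar models. Mutual information is acute, and pairs suffice for it on infinite state spaces as well. Log-likelihood ratio costs with positive weights are not acute. Neither are Shannon costs on a connected family of two or more neighborhoods, or certain power costs that converge to mutual information. The prediction error can be large. Under log-likelihood ratio costs, an action that loses both of its pairwise comparisons can be chosen from a triple with probability arbitrarily close to one in a given state.

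The closest work is Lipnowski and Ravid (2023), from which I take the framework and the method of recovering utility differences. Matějka and McKay (2015) show that adding an action can bring a previously unused action into use, even under mutual information. Thus the positive result does not follow from Luce's (1959) axiom, and one cannot simply discard actions that lose a comparison. Csaba (2018) also studies complementarities caused by inattention. Caplin, Dean, and Leahy (2019) and Müller-Itten, Armenter, and Stangebye (2023) give tests, based on known payoffs, for whether a new action will be used. De Oliveira and Mensch (2026) show that smooth posterior separability makes options that are separately irrelevant to a menu jointly irrelevant. In particular, an action that beats several rivals one at a time beats them together. My results turn on the reverse case, in which an action loses to several rivals one at a time.

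The optimality conditions I use are known. Lemma 1 is a form of the Lagrangian lemma of Caplin, Dean, and Leahy (2022), stated through the convex conjugate as in Bloedel, Denti, and Pomatto (2026). Its multiplier is the ignorance equivalent of Müller-Itten, Armenter, and Stangebye (2023). The connectivity step in Theorem 1 adapts the classical proof that the acute dihedral angles of a simplex form a connected graph (see Fiedler, 2011). The dichotomy, its characterization, and the classification of costs are, to my knowledge, new.

## 2. Model

The state belongs to a finite set $\Omega$ with $n=|\Omega|\ge3$. Let $\Delta^\circ$ be the set of full-support beliefs, and let $\mu_0\in\Delta^\circ$ be the prior. Differences of beliefs lie in $Z=\{d\in\mathbb R^\Omega:\sum_\omega d(\omega)=0\}$. Given a finite action set $A$, a **utility** assigns a vector $u_a\in\mathbb R^\Omega$ to each action. Unless stated otherwise, distinct actions have distinct payoff vectors. A **menu** is a nonempty subset of $A$.

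***Information Costs.*** A signal costs the expectation of $c(\mu)$, where $\mu$ is the posterior it induces and $c:\Delta\Omega\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous. I maintain the following assumption.

**Assumption A.**

1. On $\Delta^\circ$, the function $c$ is finite and twice continuously differentiable, and its Hessian is positive definite on $Z$.
2. For every $x\in\mathbb R^\Omega$, all maximizers of $\mu\cdot x-c(\mu)$ lie in $\Delta^\circ$.

The second part holds if $c$ is infinite or infinitely steep at each boundary belief. Subtracting an affine function from $c$ does not affect choice, so I normalize $c(\mu_0)=0$ and $Dc(\mu_0)=0$. Hence $c\ge0$.

***The Agent's Problem.*** A **stochastic choice rule** (SCR) on a menu $B$ gives the probability $s_a(\omega)$ of each $a\in B$ in each state. It **uses** $a$ if $p^s_a=\mu_0\cdot s_a$ is positive, and its **support** is the set of actions it uses. Each such action reveals the posterior $\mu^s_a(\omega)=\mu_0(\omega)s_a(\omega)/p^s_a$. An SCR is **optimal over** $B$ if it attains
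$$V_B(u)=\max_{s\text{ on }B}\ \sum_{a:\,p_a^s>0}p^s_a\big[\mu^s_a\cdot u_a-c(\mu^s_a)\big].$$

***Prediction.*** For $k\ge2$, a **size-$k$ data set** specifies an SCR on each menu with at most $k$ actions. A utility **rationalizes** the data set if it makes each of these SCRs optimal over its menu. Say that **size $k$ suffices** if, for every finite $A$, every rationalizable size-$k$ data set, and every menu $B$, some SCR is optimal over $B$ for *all* utilities that rationalize the data. When $k=2$, say that **pairs suffice**.

Whenever the agent's optimum is unique, that SCR is her choice. Uniqueness holds outside a Lebesgue-null set of utilities (Lipnowski and Ravid, 2023, Lemma 4).

### Example Cost Functions

Write $h_\omega=\mu(\omega)/\mu_0(\omega)$, and $h_N=\mu(N)/\mu_0(N)$ for nonempty $N\subseteq\Omega$. The appendix verifies Assumption A for each example.

**Example 1 (Mutual Information).** Let $c(\mu)=\sum_\omega\mu(\omega)\log h_\omega$.

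**Example 2 (Log-Likelihood Ratio Costs).** Given weights $\theta_{ij}>0$ for all distinct states $i,j$, let
$$c(\mu)=\sum_{i\ne j}\theta_{ij}\big[h_i\log(h_i/h_j)-h_i+h_j\big]$$
on $\Delta^\circ$, and let $c=\infty$ elsewhere. This is the cost of Pomatto, Strack, and Tamuz (2023).

**Example 3 (Neighborhood Costs).** Take a family of distinct sets $N\subseteq\Omega$, each with at least two states and a weight $\theta_N>0$. Suppose any two states are joined by a chain of overlapping members of the family. Let
$$c(\mu)=\sum_N\theta_N\sum_{\omega\in N}\mu(\omega)\log(h_\omega/h_N).$$
This is the Shannon version of the cost of Hébert and Woodford (2021). With a single neighborhood, it is proportional to mutual information.

**Example 4 (Power Costs).** For $\alpha\in(0,1)$, let
$$c(\mu)=\frac{1-\sum_\omega\mu_0(\omega)h_\omega^\alpha}{\alpha(1-\alpha)}.$$
These costs converge uniformly to mutual information as $\alpha\to1$.

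**Example 5 (Nested Costs).** Partition $\Omega$ into at least two nests, not all singletons, and let $N(\omega)$ be the nest of $\omega$. For $\theta_1,\theta_2>0$, let
$$c(\mu)=\sum_\omega\mu(\omega)\big[\theta_1\log h_{N(\omega)}+\theta_2\log(h_\omega/h_{N(\omega)})\big].$$
Information about the nest has price $\theta_1$, and information within it has price $\theta_2$. Bloedel, Denti, and Pomatto (2026) study costs of this kind.

## 3. Optimal Choice and Revealed Utility

For $\mu\in\Delta^\circ$, define $g(\mu)\in\mathbb R^\Omega$ by
$$\nu\cdot g(\mu)=c(\mu)+Dc(\mu)[\nu-\mu]\quad\text{for all }\nu\in\Delta\Omega.$$
This is the derivative that Lipnowski and Ravid denote $\nabla c_\mu$. The map $g$ is continuously differentiable, and $g(\mu_0)=0$. Next, let
$$\rho(x)=\max_{\mu\in\Delta\Omega}\big[\mu\cdot x-c(\mu)\big].$$
The maximizer is unique by Assumption A; call it $\eta(x)$. Hence $\rho$ is convex and continuously differentiable, with gradient $\eta$ (Rockafellar, 1970, Theorems 23.5, 25.1, and 25.5). Adding a constant to $x$ adds the same constant to $\rho(x)$. The first-order condition gives
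$$x=g(\eta(x))+\rho(x)\mathbf 1,\qquad \eta(g(\mu))=\mu,\qquad \rho(g(\mu))=0.\tag{1}$$

Call $\lambda\in\mathbb R^\Omega$ a **bound** for $B$ if $\rho(u_a-\lambda)\le0$ for all $a\in B$. An SCR $s$ **meets** $\lambda$ if $\mu_a^s\in\Delta^\circ$ and $g(\mu^s_a)=u_a-\lambda$ for every action $a$ that it uses.

**Lemma 1.** *Fix a menu $B$ and payoff vectors $u$, not necessarily distinct.*

1. *Every bound satisfies $\mu_0\cdot\lambda\ge V_B(u)$. Exactly one bound, denoted $\lambda_B$, gives equality, and it is continuous in $u$.*
2. *An SCR on $B$ is optimal if and only if it meets a bound. That bound is then $\lambda_B$.*
3. *Some optimal SCR uses at most $n$ actions.*
4. *Let $z\notin B$. If $\rho(u_z-\lambda_B)<0$, no optimal SCR over $B\cup\{z\}$ uses $z$. If $\rho(u_z-\lambda_B)>0$, every one does.*

Now fix a data set and a utility that rationalizes it. Say $a$ and $b$ are **linked** if some observed SCR $s$ uses both. In that case, Lemma 1 gives
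$$u_a-u_b=g(\mu^s_a)-g(\mu^s_b).\tag{2}$$
Say $a$ **beats** $b$ if the observed SCR on $\{a,b\}$ uses only $a$. That SCR meets $\lambda=u_a$, and so
$$\rho(u_b-u_a)\le0\quad\text{and}\quad\mu_0\cdot u_b<\mu_0\cdot u_a.\tag{3}$$
For the second inequality, note that $\rho(x)\ge\mu_0\cdot x$, and that by (1) equality requires $x=\rho(x)\mathbf 1$. Thus $\rho(x)\le0\le\mu_0\cdot x$ forces $x=0$.

By (3), every menu $B$ contains an action that no member of $B$ beats. Any two such actions are linked. They therefore lie in a single component of the graph of links on $B$. Call it the **leading component**, and denote it $B^*$.

**Lemma 2.** *All utilities that rationalize the data have the same optimal SCRs over $B^*$. If such a utility $u$ has $V_T(u)=V_B(u)$ for some connected $T\subseteq B$, then $V_{B^*}(u)=V_B(u)$.*

The analyst can therefore predict choice whenever the agent loses nothing by restricting herself to some connected set of actions. Since she never needs more than $n$ actions, we obtain a general upper bound.

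**Proposition 1.** *Under Assumption A, size $n$ suffices.*

## 4. Knowing Pairs Only: A Dichotomy

### 4.1. Acute Costs

The curvature of the cost at the prior defines an inner product on $Z$,
$$\langle d,d'\rangle=D^2c(\mu_0)[d,d'],$$
with norm $\|\cdot\|$. Call $c$ **acute** if all $\mu,\nu\in\Delta^\circ$ satisfy
$$\rho\big(g(\nu)-g(\mu)\big)<0\quad\Longrightarrow\quad\langle\mu-\mu_0,\nu-\mu_0\rangle>0.\tag{4}$$

To interpret (4), suppose that in some menu the agent takes $a$ at posterior $\mu$ and $b$ at posterior $\nu$. By (2), the premise says that $b$ would be strictly unprofitable if $a$ were the only alternative. Acuteness requires that the two actions then be prompted by similar news, in the sense that the two belief revisions form an acute angle.

**Theorem 1.** *Suppose Assumption A holds and $c$ is acute. Then pairs suffice. Specifically, let $u$ rationalize a size-2 data set, and let $B$ be any menu. Every SCR that is optimal over $B^*$ is optimal over $B$. Moreover, if the optimal SCR over $B$ is unique, its support is connected.*

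For intuition, suppose the actions used in a menu split into two groups with no link between them. Apart from ties, acuteness makes every belief revision in one group acute to every revision in the other. But beliefs average to the prior, so the two groups' probability-weighted revisions must cancel. These statements are incompatible.

### 4.2. Hidden Actions

Given a utility on $A$ with $|A|\geq 3$, call $z\in A$ **hidden** if every optimal SCR over $A$ uses $z$, but no optimal SCR over any proper submenu other than $\{z\}$ does.

A hidden action rules out prediction. Lowering $u_z$ by a constant changes no choice from a proper submenu. By Lemma 1, a large enough reduction removes $z$ from every optimal SCR over $A$. Thus size $|A|-1$ does not suffice.

For a demonstration, take three equally likely states and the neighborhood cost with neighborhoods $\{1,2\}$ and $\{2,3\}$ and unit weights. Exponentiating coordinatewise, the vectors $e^{g(\mu)}$ are those of the form $(y,(2-y)(2-y'),y')$ with $y,y'\in(0,2)$. Hence, when $e^{x(1)},e^{x(3)}<2$, the number $\rho(x)$ has the sign of
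$$e^{x(2)}-(2-e^{x(1)})(2-e^{x(3)}).$$
Let
$$e^{u_a}=\left(\tfrac65,\tfrac{16}{15},\tfrac23\right),\qquad e^{u_b}=\left(\tfrac23,\tfrac{16}{15},\tfrac65\right),\qquad e^{u_z}=\left(\tfrac1{10},\tfrac{37}{10},\tfrac1{10}\right).$$
Here $u_a=g(\frac12,\frac13,\frac16)$ and $u_b=g(\frac16,\frac13,\frac12)$. These beliefs average to the prior, so $\lambda_{\{a,b\}}=0$. Action $z$ loses to each rival because $\frac{111}{32}<\frac{23}{12}\cdot\frac{37}{20}$. It is used in the triple because $3.7>1.9^2$.

The reason is that an agent who separates state 1 from state 3 must also pay to separate state 2 from at least one of them. This makes $\lambda_{\{a,b\}}$ lower in state 2 than either action's payoff. A bet on state 2 therefore faces a lower hurdle against the pair than against either member.

The next theorem shows that a single violation of acuteness produces hidden actions at every size that Proposition 1 permits.

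**Theorem 2.** *Suppose Assumption A holds and $c$ is not acute. For each $m\in\{3,\dots,n\}$, a nonempty open set of utilities on $m$ actions has a hidden action.*

The proof starts from beliefs $\mu,\nu$ that violate (4). It introduces $m-2$ similar actions, taken at beliefs surrounding $\mu$, and one action $b$, taken at a belief just on the other side of the prior. The action $z$ associated with $\nu$ is exactly marginal against these $m-1$ actions together. If $b$ is removed, the remaining actions resemble a single action that beats $z$. If instead some of the similar actions are removed, the agent learns less in the direction of $\mu$. Because the angle is obtuse, this also makes $z$ strictly unprofitable. A small bonus for $z$ then brings it into use in the full menu only.

**Corollary 1.** *Under Assumption A, the smallest size that suffices is $2$ if $c$ is acute and $n$ otherwise. Pairs suffice if and only if no three-action problem has a hidden action.*

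## 5. Classifying Costs

Although (4) involves the conjugate $\rho$, one can often check it from $g$ alone. Let $L(\mu)=Dg(\mu_0)[\mu-\mu_0]$ be the linear approximation of $g$ at the prior. Write $g_\omega$ and $L_\omega$ for coordinates.

**Proposition 2.** *Suppose Assumption A holds.*

1. *If $g(\mu)\le L(\mu)$ for all $\mu\in\Delta^\circ$, then $c$ is acute. In particular, $c$ is acute if every $g_\omega$ is concave.*
2. *If $g_\omega(\mu)>0\ge L_\omega(\mu)$ for some state $\omega$ and some $\mu\in\Delta^\circ$, then $c$ is not acute.*

For mutual information, the first condition is the inequality $\log h\le h-1$. The second condition detects a bet on a single state, like the one in the demonstration above.

**Corollary 2.** *Fix any full-support prior on $n\ge3$ states.*

1. *Pairs suffice for mutual information. They still suffice if a positive semidefinite quadratic form in $\mu-\mu_0$ is added to $c$.*
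2. *Size $n$ is required for Example 2, for Example 3 with at least two neighborhoods, and for Example 4.*
3. *In Example 5, pairs suffice if $\theta_1\ge\theta_2$, and size $n$ is required if $\theta_1<\theta_2$.*

Mutual information thus lies on the boundary of the acute class. In Example 5, making fine distinctions even slightly more expensive than coarse ones raises the required size from $2$ to $n$.

## 6. Discussion

***The Size of the Error.*** The construction behind Theorem 2 gives no lower bound on how often the hidden action is chosen. For log-likelihood ratio costs and three actions, that probability can be large.

**Proposition 3.** *Fix a cost from Example 2, a state $\omega$, and $\tau\in(0,1)$. Some three-action problem has a hidden action and a unique optimal SCR that takes this action with probability $1-\tau$ in state $\omega$.*

The same pairwise choices are consistent with the action never being chosen from the triple.

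***Infinite State Spaces.*** Lipnowski and Ravid allow a compact metric state space with a full-support prior and integrable payoffs. Examples 1 and 4 extend to that setting by reading $h$ as $d\mu/d\mu_0$. The definition of a sufficient size is unchanged.

**Proposition 4.** *On any such state space, the conclusions of Theorem 1 hold for mutual information. If the state space is infinite, no finite size suffices for any power cost with $\alpha\in(0,1)$.*

***Tests Based on Consideration Sets.*** The last sentence of Theorem 1 restricts only which actions are used. Under mutual information and a unique optimum, the actions used in any menu must be connected through pairs in which both members are used. Testing this restriction requires no knowledge of the state, the prior, or the utility. By Theorem 2, every non-acute cost satisfying Assumption A can produce an action that is used in a triple but loses both of its comparisons.

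***Scope.*** Part 2 of Assumption A ensures that a link reveals an exact payoff difference. Posterior separability ensures that the same function $g$ applies in every menu. I do not know whether the dichotomy extends to all the iteratively differentiable costs of Lipnowski and Ravid, whose derivatives can vary with the information acquired.

## A. Proof Appendix

### A.1. Section 3 Proofs

**Proof of Lemma 1.** Revealed posteriors average to the prior. Hence, for any $\lambda$, the payoff from $s$ equals
$$\mu_0\cdot\lambda+\sum_{a:\,p^s_a>0}p^s_a\big[\mu^s_a\cdot(u_a-\lambda)-c(\mu^s_a)\big].\tag{5}$$
If $\lambda$ is a bound, each bracket is nonpositive. By (1), all brackets vanish exactly when $s$ meets $\lambda$. Thus every bound has $\mu_0\cdot\lambda\ge V_B(u)$, and an SCR that meets a bound is optimal.

I now construct a bound that is met. Evaluating the objective that defines $\rho$ at the beliefs $\mu_0+r(\delta_i-\delta_j)$, for a small fixed $r>0$, gives a constant $K$ such that
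$$\rho(x)\ge\mu_0\cdot x+r(\max x-\min x)-K\quad\text{for all }x.\tag{6}$$
The convex function $\lambda\mapsto\mu_0\cdot\lambda+\max_{a\in B}\rho(u_a-\lambda)$ is unchanged when a constant is added to $\lambda$. By (6), it attains a minimum. Shift a minimizer $\lambda$ so that $\max_a\rho(u_a-\lambda)=0$. The first-order condition is
$$\mu_0\in\operatorname{co}\{\eta(u_a-\lambda):\ a\in B,\ \rho(u_a-\lambda)=0\}.$$
By Carathéodory's theorem, $\mu_0=\sum_ap_a\eta(u_a-\lambda)$ for probabilities $p_a$ carried by at most $n$ of these actions. The SCR
$$s_a(\omega)=p_a\,\eta(u_a-\lambda)(\omega)/\mu_0(\omega)$$
meets $\lambda$. This proves part 3 and shows that $\mu_0\cdot\lambda=V_B(u)$.

By (5), every optimal SCR meets every bound with mean $V_B(u)$. An SCR can meet only one vector, so this bound is unique. Part 2 follows.

For continuity, let $u^j\to u$. Then $V_B(u^j)\to V_B(u)$, so (6) shows that the vectors $\lambda_B(u^j)$ are bounded. Any limit point is a bound under $u$ with mean $V_B(u)$, and therefore equals $\lambda_B(u)$.

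For part 4, suppose first that $\rho(u_z-\lambda_B)<0$. Then $\lambda_B$ is a bound for $B\cup\{z\}$ and is met by an SCR on $B$, so $\lambda_{B\cup\{z\}}=\lambda_B$. An optimal SCR that used $z$ would give $\rho(u_z-\lambda_B)=0$ by (1), a contradiction. Finally, suppose some optimal SCR over $B\cup\{z\}$ does not use $z$. It is also optimal over $B$, so the two menus have the same multiplier, and $\rho(u_z-\lambda_B)\le0$. ∎

**Proof of Lemma 2.** Summing (2) along paths determines all payoff differences in $B^*$. Two rationalizing utilities therefore differ on $B^*$ by a common vector, which does not affect optimality.

If $T\subseteq B^*$, the second claim is immediate. Otherwise, $T$ is disjoint from $B^*$. Take an action $a^*\in B^*$ that is unbeaten in $B$. It is linked to no member of $T$, so it beats all of them. By (3), $u_{a^*}$ is a bound for $T$. Hence
$$V_B(u)=V_T(u)\le\mu_0\cdot u_{a^*}\le V_{B^*}(u)\le V_B(u).\qquad∎$$

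**Proof of Proposition 1.** Let $u$ rationalize a size-$n$ data set. By Lemma 1, some $T\subseteq B$ with $|T|\le n$ has $V_T(u)=V_B(u)$. The support of the observed SCR on $T$ is connected and has the same value. By Lemma 2, any SCR that is optimal over $B^*$ is optimal over $B$, and the set of such SCRs does not depend on $u$. ∎

### A.2. Section 4 Proofs

**Proof of Theorem 1.** For $\epsilon>0$, let $u^\epsilon_a=u_a+\epsilon(\mu_0\cdot u_a)\mathbf 1$. Links and beats continue to refer to the original data. If $a$ beats $b$, then (3) gives
$$\rho(u^\epsilon_b-u^\epsilon_a)=\rho(u_b-u_a)+\epsilon\,\mu_0\cdot(u_b-u_a)<0.$$

Let $s$ be optimal over $B$ under $u^\epsilon$. Suppose its support splits into nonempty sets $T_1,T_2$ with no link between them. Take $a\in T_1$ and $b\in T_2$. One of them beats the other, and $u_b^\epsilon-u_a^\epsilon=g(\mu^s_b)-g(\mu^s_a)$ by Lemma 1. Whichever of them wins, acuteness and the symmetry of the inner product give
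$$\langle\mu^s_a-\mu_0,\mu^s_b-\mu_0\rangle>0.$$
The vectors $d_i=\sum_{a\in T_i}p^s_a(\mu^s_a-\mu_0)$ therefore satisfy $\langle d_1,d_2\rangle>0$. But $d_1+d_2=0$, a contradiction.

Hence $V_B(u^\epsilon)=\max_TV_T(u^\epsilon)$, where $T$ ranges over the finitely many connected subsets of $B$. Letting $\epsilon\to0$ gives the same equality for $u$. Lemma 2 now shows that every SCR optimal over $B^*$ is optimal over $B$, and that pairs suffice.

Finally, suppose the optimal SCR over $B$ is unique, with support $T_0$. Applying the same argument to the menu $T_0$ gives a connected $T\subseteq T_0$ with $V_T(u)=V_{T_0}(u)=V_B(u)$. Uniqueness forces $T=T_0$. ∎

The next proof uses two consequences of the definition of $g$. Differentiation at the prior gives
$$\nu\cdot Dg(\mu_0)[d]=\langle d,\nu-\mu_0\rangle\quad\text{for all }\nu\in\Delta\Omega,\ d\in Z.\tag{7}$$
Taylor's theorem gives
$$\mu_0\cdot g(\mu_0+d)=c(\mu_0+d)-Dc(\mu_0+d)[d]=-\tfrac12\|d\|^2+o(\|d\|^2).\tag{8}$$

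**Proof of Theorem 2.** Take $\mu,\nu$ that violate (4). We have $\nu\ne\mu_0$, because
$$\rho(-g(\mu))\ge-\mu_0\cdot g(\mu)\ge-\rho(g(\mu))=0.$$
Write $v=\nu-\mu_0$ and $f(\lambda)=\rho(g(\nu)-\lambda)$. After moving $\mu$ slightly in direction $-v$, the vector $e=\mu-\mu_0$ satisfies
$$\langle e,v\rangle<0,\qquad\text{and still}\qquad f(g(\mu))<0.$$
By (1), $f(0)=0$ and $\nabla f(0)=-\nu$.

I construct a menu $S$ of $m-1$ actions such that $\lambda_S=0$ and $f(\lambda_T)<0$ for every nonempty $T\subsetneq S$.

*Step 1: The similar actions.* Let $k=m-2$. The subspace of $Z$ orthogonal to both $e$ and $v$ has dimension at least $n-3\ge k-1$. Choose affinely independent vectors $w_1,\dots,w_k$ in this subspace that sum to zero. (If $k=1$, take $w_1=0$.) Then
$$\sum_iq_iw_i=0\quad\Longrightarrow\quad q_1=\dots=q_k.\tag{9}$$
Give action $a_i$ the payoff $g(\mu+w_i)$. If all the $a_i$ had payoff $g(\mu)$, every nonempty set $T$ of them would have $\lambda_T=g(\mu)$. By continuity, we can scale the $w_i$ by a small positive number so that $\mu+w_i\in\Delta^\circ$ and
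$$f(\lambda_T)<0\quad\text{for every nonempty }T\subseteq\{a_1,\dots,a_k\}.$$
Keep the $w_i$ fixed from now on.

*Step 2: The balancing action.* For small $t\ge0$, give action $b$ the payoff $g(\mu_0-te)$. Let $S=\{b,a_1,\dots,a_k\}$. By (1), the zero vector is a bound for every submenu of $S$. Moreover,
$$\mu_0=\frac1{1+t}(\mu_0-te)+\frac t{k(1+t)}\sum_i(\mu+w_i).$$
This decomposition defines an SCR on $S$ that meets zero, so $\lambda_S=0$.

*Step 3: Proper submenus containing $b$.* Fix $I\subsetneq\{1,\dots,k\}$, possibly empty, and let $T=\{b\}\cup\{a_i:i\in I\}$. Write $\lambda^t$ for $\lambda_T$ at parameter $t$. I claim that $f(\lambda^t)<0$ for all sufficiently small $t>0$.

At $t=0$, always choosing $b$ meets the zero bound. By continuity, $\lambda^t\to0$ as $t\to0$. Consequently,
$$\eta_b:=\eta(u_b-\lambda^t)\to\mu_0,\qquad\eta_i:=\eta(u_{a_i}-\lambda^t)\to\mu_0+e+w_i.$$
For each $t$, choose an optimal SCR over $T$, with action probabilities $p_b$ and $(p_i)_{i\in I}$. By Lemma 1, the beliefs just defined are the revealed posteriors of the actions it uses. Thus
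$$p_b(\mu_0-\eta_b)=\sum_{i\in I}p_i(\eta_i-\mu_0).\tag{10}$$
Since $\langle\eta_i-\mu_0,e\rangle\to\|e\|^2$, taking the inner product of (10) with $e$ shows that, for small $t$,
$$\sum_{i\in I}p_i\le\frac{2\|\eta_b-\mu_0\|}{\|e\|}.\tag{11}$$
In particular, $p_b\to1$. So $b$ is used, and
$$\lambda^t=g(\mu_0-te)-g(\eta_b).\tag{12}$$
Because zero is a bound, $\mu_0\cdot\lambda^t\le0$. Substituting (12) and using (8) yields
$$\limsup_{t\to0}\ \|\eta_b-\mu_0\|/t\le\|e\|.\tag{13}$$

Suppose the claim fails along a sequence $t\to0$. By (11) and (13), we may pass to a subsequence on which $p_i/t\to q_i\ge0$ for each $i\in I$. Set $q_i=0$ for $i\notin I$, and let $q=\sum_iq_i$. By (10),
$$\frac{\mu_0-\eta_b}{t}\to y:=qe+\sum_iq_iw_i.$$
Orthogonality and (13) give
$$q^2\|e\|^2+\Big\|\sum_iq_iw_i\Big\|^2\le\|e\|^2.$$
If $q\ge1$, then $\sum_iq_iw_i=0$, so all the $q_i$ are equal by (9). One of them is zero because $I$ is a proper subset, which contradicts $q\geq 1$. Hence $q<1$.

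By (12), $\lambda^t/t\to Dg(\mu_0)[y-e]$. Using (7) and the orthogonality of each $w_i$ to $v$, we obtain
$$\frac{f(\lambda^t)}t\to-\langle y-e,v\rangle=(1-q)\langle e,v\rangle<0.$$
This contradicts the choice of the sequence and proves the claim.

*Step 4: The hidden action.* Fix $t>0$ small enough for the finitely many sets $I$ in Step 3. Then $f(\lambda_T)<0=f(\lambda_S)$ for every nonempty $T\subsetneq S$. Let $u_z=g(\nu)+\epsilon\mathbf 1$. For small $\epsilon>0$,
$$\rho(u_z-\lambda_T)<0<\rho(u_z-\lambda_S)\quad\text{for every nonempty }T\subsetneq S.$$
By part 4 of Lemma 1, $z$ is hidden in $S\cup\{z\}$. By part 1, these strict inequalities persist for all nearby payoffs. Payoff profiles with distinct vectors form an open dense set, so the theorem follows. ∎

**Proof of Corollary 1.** If $c$ is acute, pairs suffice by Theorem 1, and so no three-action problem has a hidden action. If $c$ is not acute, Theorem 2 provides hidden actions with $m=3$ and with $m=n$. The latter shows that no size below $n$ suffices. Size $n$ suffices by Proposition 1. ∎

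### A.3. Section 5 Proofs

The next lemma describes actions that are large bets on one state.

**Lemma 3.** *Suppose $r_j>0$, $r_j\to0$, $r_jx^j\to\bar x$, and $y^j\to y$. If $\bar x$ has a unique largest coordinate $\omega$, then $\eta(x^j-y^j)\to\delta_\omega$ and*
$$\limsup_j\big[\rho(x^j-y^j)-\rho(x^j)\big]\le-y(\omega).$$

**Proof.** Let $\eta^j=\eta(x^j-y^j)$. Since $c\ge0$, each $\zeta\in\Delta^\circ$ satisfies
$$\eta^j\cdot(x^j-y^j)\ge\zeta\cdot(x^j-y^j)-c(\zeta).$$
Multiply by $r_j$. Every limit point $\bar\eta$ of $(\eta^j)$ then has $\bar\eta\cdot\bar x\ge\zeta\cdot\bar x$ for all $\zeta\in\Delta^\circ$, so $\bar\eta=\delta_\omega$. The second claim follows from $\rho(x^j)\ge\rho(x^j-y^j)+\eta^j\cdot y^j$. ∎

**Proof of Proposition 2.** For part 1, evaluate the objective that defines $\rho$ at $\nu$, and use (7):
$$\rho\big(g(\nu)-g(\mu)\big)\ge-\nu\cdot g(\mu)\ge-\nu\cdot L(\mu)=-\langle\mu-\mu_0,\nu-\mu_0\rangle.$$
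This gives (4). A concave $g_\omega$ lies below its tangent $L_\omega$.

For part 2, (7) gives $L_\omega(\mu)=\langle\mu-\mu_0,\delta_\omega-\mu_0\rangle$. Moving $\mu$ slightly in direction $\mu_0-\delta_\omega$, we may assume $g_\omega(\mu)>0>L_\omega(\mu)$. Let $x^j$ pay $j$ in state $\omega$ and zero elsewhere, and let $\nu^j=\eta(x^j)$. By (1) and Lemma 3, $\nu^j\to\delta_\omega$, and for large $j$,
$$\rho\big(g(\nu^j)-g(\mu)\big)=\rho(x^j-g(\mu))-\rho(x^j)<0.$$
Since $\langle\mu-\mu_0,\nu^j-\mu_0\rangle\to L_\omega(\mu)<0$, condition (4) fails. ∎

**Verification of Assumption A for the examples.** Each cost is smooth on $\Delta^\circ$. The Hessians in Examples 1 and 4 are clearly positive definite. In Examples 2 and 3, the Hessian at $\mu$ in direction $d$ equals, respectively,
$$\sum_{i\ne j}\theta_{ij}h_i\Big(\frac{d(i)}{\mu(i)}-\frac{d(j)}{\mu(j)}\Big)^2\quad\text{and}\quad\sum_N\theta_N\sum_{i\in N}\mu(i)\Big(\frac{d(i)}{\mu(i)}-\frac{d(N)}{\mu(N)}\Big)^2.$$
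Either expression vanishes only if $d$ is proportional to $\mu$, which for $d\in Z$ means $d=0$.

The cost in Example 2 tends to infinity at the boundary. Those in Examples 1, 3, and 4 are continuous, and have slope $-\infty$ from any boundary belief toward the prior. In Example 3, this is because some neighborhood contains both a null state and a non-null state. Its term has slope $-\infty$, and the other terms are finite and convex.

Adding a continuous convex function that is smooth on $\Delta^\circ$ to a positive multiple of mutual information preserves Assumption A. This covers the quadratic addition in Corollary 2, and Example 5 with $\theta_1\ge\theta_2$. If $\theta_1<\theta_2$, Example 5 is a case of Example 3, with weight $\theta_1$ on $\Omega$ and weight $\theta_2-\theta_1$ on each nonsingleton nest. ∎

**Proof of Corollary 2.** For mutual information, $g_\omega=\log h_\omega$ is concave. Adding a positive semidefinite form $Q(d,d)$, where $d=\mu-\mu_0$, adds the concave function $2Q(d,\delta_\omega-\mu_0)-Q(d,d)$ to $g_\omega$. Part 1 follows from Proposition 2 and Theorem 1.

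For part 2, it is enough to find $\omega$ and $\mu$ with $g_\omega(\mu)>0=L_\omega(\mu)$. Given $\omega$, write $y_j=h_j/h_\omega$ and $y_N=h_N/h_\omega$. As $\mu$ ranges over $\Delta^\circ$, the vector $(y_j)_{j\ne\omega}$ ranges over all strictly positive vectors.

In Example 2,
$$g_\omega=\frac1{\mu_0(\omega)}\sum_{j\ne\omega}\big[-\theta_{\omega j}\log y_j+\theta_{j\omega}(1-y_j)\big],\tag{14}$$
$$L_\omega=\frac{h_\omega}{\mu_0(\omega)}\sum_{j\ne\omega}(\theta_{\omega j}+\theta_{j\omega})(1-y_j).$$
Since $n\ge3$, some $y\ne\mathbf 1$ makes $L_\omega=0$. At that belief,
$$\mu_0(\omega)g_\omega=\sum_{j\ne\omega}\theta_{\omega j}(y_j-1-\log y_j)>0.$$

In Example 3, choose a state $\omega$ that belongs to two neighborhoods. We have
$$g_\omega=-\sum_{N\ni\omega}\theta_N\log y_N,\qquad L_\omega=h_\omega\sum_{N\ni\omega}\theta_N(1-y_N).$$
Each $y_N-1$ is a linear form in $(y_j-1)_{j\ne\omega}$ with support $N\setminus\{\omega\}$. These supports are nonempty and distinct, so the forms are not all proportional. Hence some belief has $L_\omega=0$ without all the $y_N$ being $1$. At that belief,
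$$g_\omega=\sum_{N\ni\omega}\theta_N(y_N-1-\log y_N)>0.$$

In Example 4,
$$g_\omega=\frac{1-h_\omega^{\alpha-1}}{1-\alpha}+\frac{1-\sum_j\mu_0(j)h_j^\alpha}{\alpha},\qquad L_\omega=h_\omega-1.$$
Since $n\geq 3$, some $\mu\ne\mu_0$ has $h_\omega=1$. Then $g_\omega>0$ by Jensen's inequality.

For part 3, if $\theta_1\ge\theta_2$, then $g_\omega=\theta_2\log h_\omega+(\theta_1-\theta_2)\log h_{N(\omega)}$ is concave. If $\theta_1<\theta_2$, the cost is a neighborhood cost with at least two neighborhoods. ∎

### A.4. Section 6 Proofs

**Proof of Proposition 3.** Fix a state $j_0\ne\omega$. For $q\in(0,\frac12)$ and $t\in(0,1-\tau)$, define an SCR by
$$(s_a,s_b,s_z)=\begin{cases}(\tau/2,\ \tau/2,\ 1-\tau)&\text{in state }\omega,\\ \big((1-t)q,\ (1-t)(1-q),\ t\big)&\text{in state }j_0,\\ \big((1-t)(1-q),\ (1-t)q,\ t\big)&\text{in all other states.}\end{cases}$$
Give each action the payoff $g$ evaluated at its revealed posterior. Then $s$ meets the zero bound and is optimal. By Lemma 1 and (1), any optimal SCR reveals the same posteriors at the actions it uses. The three rows above are linearly independent, so the three posteriors are too. The prior therefore determines their probabilities, and $s$ is uniquely optimal.

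As $t\to0$, the vectors $u_a$ and $u_b$ converge. For each, the limiting $\omega$-coordinate is given by (14), with every $y_j$ equal to $2q/\tau$ or $2(1-q)/\tau$, and at least one equal to $2q/\tau$. Both coordinates tend to infinity as $q\to0$. Fix $q$ so that both are positive.

Applying (14) to each coordinate of $u_z$ shows that, as $t\to0$,
$$t\,u_z(\omega)\to0,\qquad t\,u_z(j)\to-\frac{\theta_{\omega j}(1-\tau)}{\mu_0(j)}<0\quad\text{for }j\ne\omega.$$
Since $\rho(u_z)=0$, Lemma 3 gives $\rho(u_z-u_a)<0$ and $\rho(u_z-u_b)<0$ for small $t$. Because $\lambda_{\{a\}}=u_a$ and $\lambda_{\{b\}}=u_b$, Lemma 1 shows that $z$ is hidden. ∎

**Proof of Proposition 4.** Let $\mathbb E$ denote expectation under the prior, and identify functions that agree almost surely. Each revealed posterior has a bounded density $h^a=s_a/p^s_a$.

For mutual information, set $\rho(x)=\log\mathbb Ee^x$ and $g(\mu)=\log(d\mu/d\mu_0)$. I first check the familiar optimality conditions (Csiszár, 1974). If $x$ is integrable with $\mathbb Ee^x\le1$, and $h$ is a bounded density, then $\log r\le r-1$ gives
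$$\mathbb E[hx]-\mathbb E[h\log h]\le\mathbb E\big[(e^x-h)\mathbf 1_{h>0}\big]\le0.$$
Equality holds throughout exactly when $h=e^x$. So, for an integrable bound, the brackets in (5) are nonpositive and vanish exactly when the SCR meets the bound.

To find a bound that is met, let $p\in\Delta B$ maximize $\mathbb E\log\sum_ap_ae^{u_a}$. The integrand lies between $\min_au_a$ and $\max_au_a$. Hence the objective is continuous, and $\lambda=\log\sum_ap_ae^{u_a}$ is integrable. Optimality of $p$ gives
$$\mathbb E\Big[t^{-1}\log\big(1+t(e^{u_a-\lambda}-1)\big)\Big]\le0\quad\text{for all }a\in B,\ t\in(0,1).$$
Monotone convergence as $t\downarrow0$ yields $\mathbb Ee^{u_a-\lambda}\le1$. Since $\sum_ap_ae^{u_a-\lambda}=1$, equality holds when $p_a>0$. Thus $\lambda$ is a bound, and the SCR $s_a=p_ae^{u_a-\lambda}$ meets it. It follows as before that every optimal SCR meets $\lambda$, and that every bound has mean at least $V_B(u)$.

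These facts give (2) and, with Jensen's inequality, (3). The proof of Lemma 2 therefore applies. In the proof of Theorem 1, use the inner product $\mathbb E[(h^a-1)(h^b-1)]$. Actions used by an optimal SCR have almost surely positive densities, and the Cauchy–Schwarz inequality gives
$$1=(\mathbb Eh^b)^2\le\mathbb E[h^b/h^a]\ \mathbb E[h^ah^b].$$
So $\rho(\log h^b-\log h^a)<0$ implies $\mathbb E[(h^a-1)(h^b-1)]>0$. This is the only use of acuteness in that proof, and its remaining steps are unchanged.

Now suppose $\Omega$ is infinite, and take a power cost and any $m\ge3$. Since the prior has full support, $\Omega$ has a Borel partition into $m$ cells of positive probability. Suppose payoffs are constant on cells. Replacing an SCR by its conditional expectation given the partition preserves action probabilities and expected utility. By Jensen's inequality, it strictly lowers the cost unless the SCR was already constant on cells. The optimal SCRs are therefore exactly those of the $m$-state problem with the same power cost. By Corollary 2, size $m-1$ does not suffice in that problem, and hence does not suffice on $\Omega$. Since $m$ is arbitrary, no finite size suffices. ∎
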